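# Without Closedness, the Kuhn-Tucker Rule Can Fail at Every Noncritical Local Minimum of Every C² Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kuhn-Tucker theorems of Jiménez and Novo for directionally differentiable programs assume a qualification of Abadie or Zangwill type and the closedness of a cone. We show that, without closedness, the rule may have no nontrivial smooth instance at all. For $n\ge3$ we construct one locally Lipschitz inequality constraint on $\mathbb R^n$, with convex directional derivatives and a compact feasible set, such that at every noncritical local minimum of every $C^2$ objective both qualifications hold and no Kuhn-Tucker multiplier exists. For $C^{1,\alpha}$ objectives and a lower-$C^{1,\beta}$ constraint, such an example exists if and only if $n\ge3$ and $\beta<\alpha$. In contrast, for locally Lipschitz constraints with a compact feasible set, closedness is unnecessary at the global minimum of a Baire generic $C^1$ objective. We also give a version of the example for $p$ objectives, with $n\ge p+2$ and rank conditions on the Jacobian.

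*Keywords:* Lagrange multipliers, closedness condition, Abadie constraint qualification, lower-$C^1$ functions, multiobjective programming

*Mathematics Subject Classification:* 90C46, 90C29, 49J52

## 1. Introduction

A multiplier rule is usually proved in two steps. A constraint qualification shows that a linearized system has no solution, and an alternative theorem then produces the multipliers. If the linearized constraints are sublinear, the second step needs its own hypothesis, namely that the cone generated by their subdifferentials be closed.

Jiménez and Novo [7] follow this plan for programs whose data have convex directional derivatives. Closedness is assumed in their alternative theorem [7, Theorem 3.13] and in the resulting Kuhn-Tucker conditions [7, Theorems 4.1(iii) and 4.5].

It is well known that this hypothesis cannot simply be omitted; see [1, 9] for convex systems. In the usual examples, however, little is lost without it. The constraint $|x|-x_1\le0$ in the plane has multipliers at the origin for every linear objective minimized there, except the nonzero multiples of $x_2$. More generally, for locally Lipschitz constraints satisfying the Abadie qualification, multipliers can be missing only when the negative gradient lies on the relative boundary of the normal cone. On a convex feasible set this happens for a null set of linear objectives, by a theorem of Larman [8], as used by Pataki and Tunçel [10] and by Drusvyatskiy and Lewis [5]. Related generic nondegeneracy theorems hold for lower-$C^2$ functions [5] and for semi-algebraic functions [4].

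Here we ask whether, without closedness, at least one smooth objective must have multipliers at some noncritical local minimum. The answer is negative.

Section 2 fixes the notations. In Section 3 we build a compact set which smooth level surfaces can touch only in a degenerate way. In Section 4 we describe this set by one inequality and obtain the main result, Theorem 4.1. We extend it to set constraints and to several objectives, and we show that its restrictions on dimension and smoothness are needed. Finally we study what changes when the qualification is imposed at every feasible point.

## 2. Notations

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for the open ball and $e_1,\dots,e_n$ for the canonical basis. The symbols cl, ri, co, lin and cone have their usual meaning, and generated cones contain $0$. The polar of $A$ is $A^*=\{v:\langle v,a\rangle\le0\ \forall a\in A\}$.

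For $x\in M\subset\mathbb R^n$, $T(M,x)$ is the contingent cone, $N(M,x)=T(M,x)^*$, and
$$Z_s(M,x)=\{v:\ x+t_kv\in M\text{ for some sequence }t_k\to0^+\}.$$
The Dini derivative of $g$ is $Dg(x,v)=\lim_{t\to0^+}[g(x+tv)-g(x)]/t$, and
$$\partial_Dg(x)=\{\xi:\langle\xi,v\rangle\le Dg(x,v)\ \forall v\}.$$

We consider the problem
$$\text{(P)}\qquad \operatorname{Min}\{f(x):x\in M\},\qquad M=\{x\in Q:\ g_j(x)\le0\ (j\le m),\ h_k(x)=0\ (k\le r)\}.$$
Throughout, $g_j$ and $h_k$ are locally Lipschitz and Dini differentiable, $Dg_j(x,\cdot)$ is convex, $Dh_k(x,\cdot)$ is linear, and $Q$ is closed with convex tangent cones. For $x\in M$ put
$$D(x)=\operatorname{cone}\operatorname{co}\Big(\bigcup_{g_j(x)=0}\partial_Dg_j(x)\Big)+\operatorname{lin}\{\nabla h_k(x):k\le r\}+N(Q,x).$$
This is the cone assumed closed in [7, (13)]. Its polar is the linearized cone intersected with $T(Q,x)$.

**Definition 2.1.** Let $x\in M$.

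(a) The extended Abadie qualification (EACQ) holds at $x$ if $D(x)^*\subset T(M,x)$.

(b) The extended Zangwill qualification (EZCQ) holds at $x$ if $D(x)^*=\operatorname{cl}Z_s(M,x)$.

(c) $x$ is a Kuhn-Tucker point of a differentiable $f:\mathbb R^n\to\mathbb R^p$ if $-\sum_i\lambda_i\nabla f_i(x)\in D(x)$ for some $\lambda\ge0$, $\lambda\ne0$.

Clearly (EZCQ) implies (EACQ). Since the data are locally Lipschitz, $T(M,x)\subset D(x)^*$. Hence (EACQ) gives
$$T(M,x)=D(x)^*,\qquad N(M,x)=\operatorname{cl}D(x).\tag{1}$$
Objectives are scalar unless stated otherwise, and $x$ is *noncritical* if $\nabla f(x)\neq0$. A feasible critical point is trivially a Kuhn-Tucker point.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. We put $\bar\omega(t)=\int_0^t\omega$. Then $\bar\omega(t)=o(t)$ as $t\to0^+$. By concavity, $t=O(\omega(t))$ and $t^2=O(\bar\omega(t))$ on bounded intervals, and
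$$\bar\omega(ct)\le c^2\bar\omega(t)\qquad(c\ge1).\tag{2}$$

We give $C^1(\mathbb R^n)$ the completely metrizable topology of locally uniform convergence of functions and gradients.

**Definition 2.2.** An *$\omega$-family* is a nonempty compact set $\Phi\subset C^1(\mathbb R^n)$ such that on each ball there is a constant $C$ with
$$|\nabla\varphi(z)-\nabla\varphi(z')|\le C\omega(|z-z'|)\qquad\forall\varphi\in\Phi.$$
A function is $C^{1,\omega}$ if it belongs to an $\omega$-family. It is *lower-$C^{1,\omega}$* if it is the pointwise maximum of an $\omega$-family.

For $\omega(t)=t^\alpha$, $0<\alpha\le1$, we write $C^{1,\alpha}$. The definition is then a global form of that of Daniilidis and Malick [2]. Every $C^2$ function is $C^{1,\omega}$. So is $\bar\omega(|z|)$, whose gradient $\omega(|z|)z/|z|$ has modulus of continuity $3\omega$.

By [11, Theorem 10.31], $g=\max_{\varphi\in\Phi}\varphi$ is locally Lipschitz with convex Dini derivatives, $\partial_Dg$ has closed graph, and
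$$\partial_Dg(x)=\operatorname{co}\{\nabla\varphi(x):\varphi\in\Phi,\ \varphi(x)=g(x)\}.\tag{3}$$

**Definition 2.3.** Let $M$ be compact. A unit vector $y$ is an *$\omega$-normal* to $M$ at $x\in M$, with constant $\kappa>0$, if
$$\langle y,x'-x\rangle\le\kappa\,\bar\omega(|x'-x|)\qquad\forall x'\in M.$$

Such a vector belongs to $N(M,x)$. If the inequality holds for $x'\in M$ near $x$, it holds on all of $M$ with a larger constant. Therefore, by Taylor's formula, if $x$ is a noncritical local minimum on $M$ of a $C^{1,\omega}$ function $f$, then $-\nabla f(x)/|\nabla f(x)|$ is an $\omega$-normal at $x$.

## 3. A set with degenerate normals

In this section $n\ge3$, and $\sigma,\omega$ are moduli with $\sigma(t)=o(\omega(t))$ as $t\to0^+$. Thus every $\sigma$-normal is an $\omega$-normal. We construct a compact set on which each $\sigma$-normal spans an edge of a two-dimensional normal cone.

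We begin with a finite set which is almost flat, although each of its points can be touched from almost only one direction.

**Lemma 3.1.** *Let $|e|=1$ and $\delta,\rho\in(0,1)$. There are a nonempty finite set $C\subset B(0,\rho)$ and unit vectors $y(c)$, $c\in C$, such that:*

*(a) $\langle e,c'-c\rangle<\bar\omega(|c'-c|)$ for distinct $c,c'\in C$.*

*(b) If $c\in C$, $|y|=1$ and $|y-y(c)|\ge\delta$, then $\langle y,c'-c\rangle>\delta^{-1}\bar\sigma(|c'-c|)$ for some $c'\in C$.*

**Proof.** Let $u_1,\dots,u_N$ be a $\delta/2$-net of the unit sphere, extended to an $N$-periodic sequence indexed by $\mathbb Z$. Since $n\ge3$, the hyperplane $e^\perp$ contains a circle $\gamma(t)$ with center $0$ and radius $R=\rho/2$, parametrized by angle. For a constant $\Lambda$ and a large integer $q$, put
$$s=\frac{2\pi}{qN},\qquad\tau=\Lambda\bar\sigma(s),\qquad c_j=\gamma(js)+\tau u_j,\qquad y(c_j)=u_j .$$
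Let $C=\{c_1,\dots,c_{qN}\}$. For fixed $\Lambda$ we have $\tau=o(s)$. So, for large $q$, these points lie in $B(0,\rho)$ and are at least $Rs/2$ apart. Moreover $|c_l-c_j|\le Ls$ whenever $|l-j|\le N$, where $L=RN+1$.

(b) Let $|y-u_j|\ge\delta$. Choose $l$ with $|y-u_l|\le\delta/2$ and $l<j<l+N$. Then
$$\langle y,u_l-u_j\rangle=\tfrac12\big(|y-u_j|^2-|y-u_l|^2\big)\ge\tfrac38\delta^2.$$
The second derivative of $\langle y,\gamma(t)\rangle$ is bounded by $R$ in absolute value. Comparing this function with its linear interpolant, we find $l'\in\{l,l+N\}$ such that
$$\langle y,\gamma(l's)-\gamma(js)\rangle\ge-RN^2s^2/8.$$
As $u_{l'}=u_l$, it follows that
$$\langle y,c_{l'}-c_j\rangle\ge\tfrac38\delta^2\Lambda\bar\sigma(s)-\tfrac18RN^2s^2.$$
On the other hand, $\bar\sigma(|c_{l'}-c_j|)\le L^2\bar\sigma(s)$ by (2). Since $s^2=O(\bar\sigma(s))$, a sufficiently large $\Lambda$, independent of $q$, gives (b).

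(a) Fix this $\Lambda$. For distinct points we have $\langle e,c'-c\rangle\le2\Lambda\bar\sigma(s)$ and, by (2), $\bar\omega(|c'-c|)\ge(R/2)^2\bar\omega(s)$. As $\bar\sigma=o(\bar\omega)$, (a) holds for large $q$. □

We now use such sets as the digits of an expansion. Fix a dense sequence $w_1,w_2,\dots$ of distinct unit vectors, and put
$$\delta_k=2^{-k}/100,\qquad\theta_k=0.9-3\delta_k,\qquad\rho_0=1.$$

Suppose that $\rho_{k-1}$ has been chosen. For $i=1,2$, let $C_{k,i}$ be given by Lemma 3.1 with the data $e_i,\delta_k,\rho_{k-1}/2$. Its points are the *principal digits*, and $y(c)$ is the *label* of $c$. To each $c\in C_{k,i}$ we attach the *auxiliary digits*
$$c+\eta_kw_j,\qquad\text{where }j\le k,\quad\langle e_i,w_j\rangle\le0,\quad\langle y(c),w_j\rangle\le-2\delta_k .$$
They receive the same label as $c$. Let $A_{k,i}$ be the set of all these digits, principal and auxiliary.

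For small $\eta_k>0$ the digits are distinct, lie in $B(0,\rho_{k-1}/2)$, and have the following properties.

(A) If $c\in C_{k,i}$ and $d\in A_{k,i}\setminus\{c\}$, then $\langle e_i,d-c\rangle<\bar\omega(|d-c|)$.

(B) Let $d\in A_{k,i}$ and $|y|=1$. If $d$ is auxiliary or $|y-y(d)|\ge\delta_k$, then $\langle y,d'-d\rangle>\delta_k^{-1}\bar\sigma(|d'-d|)$ for some $d'\in A_{k,i}$.

Indeed, (A) is immediate if $d$ is attached to $c$, and otherwise it follows from Lemma 3.1(a) by continuity. By compactness, Lemma 3.1(b) holds with a margin independent of $y$, which gives (B) when $|y-y(d)|\ge\delta_k$. In the remaining case $d=c+\eta_kw_j$ and $|y-y(c)|<\delta_k$. We then take $d'=c$, because for small $\eta_k$
$$\langle y,c-d\rangle\ge\delta_k\eta_k>\delta_k^{-1}\bar\sigma(\eta_k).$$

The pairs $(d,y)$ covered by (B) form a compact set, so (B) also holds with a uniform margin. We can therefore choose $\rho_k\in(0,\rho_{k-1}/2]$ so that:

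- distinct points of $A_{k,i}$ are at least $3\rho_k$ apart;
- the inequalities in (A) and (B) persist when $d-c$ and $d'-d$ are changed by vectors of length at most $2\rho_k$.

This completes the induction.

A *code* is a sequence $d_k\in A_{k,i_k}$, $k\ge1$, where $i_1=1$ and
$$i_{k+1}=\begin{cases}i_k&\text{if }|\langle y(d_k),e_{i_k}\rangle|\le\theta_k,\\3-i_k&\text{otherwise.}\end{cases}$$
Since $\theta_k>1/\sqrt2$, in both cases
$$|\langle y(d_k),e_{i_{k+1}}\rangle|\le\theta_k.\tag{4}$$

Let $Y$ be the set of the sums $\sum_kd_k$ of all codes. It is nonempty and compact, and $\sum_{l>k}|d_l|\le\rho_k$. If two codes with sums $x,x'$ first differ at the index $k$, then
$$|(x'-x)-(d'_k-d_k)|\le2\rho_k,\qquad|x'-x|\ge\rho_k.\tag{5}$$
Hence each $x\in Y$ has a unique code, and its first $k$ digits are locally constant in $x$. We denote the label of its $k$th digit by $y_k(x)$.

**Theorem 3.2.** *Let $y$ be a $\sigma$-normal to $Y$ at $x$ with constant $\kappa$, and let $k_0$ be the least $k\ge1$ with $\delta_k^{-1}\ge\kappa$. Then*

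*(i) $y=\lim_ky_k(x)$. In particular, $y$ is the only $\sigma$-normal at $x$.*

*(ii) The vector $e=e_{i_{k_0+1}}$ satisfies $|\langle y,e\rangle|\le0.9$. It is an $\omega$-normal at $x$, with a constant depending only on $\kappa$.*

*(iii) $T(Y,x)=\operatorname{cl}Z_s(Y,x)=\{y,e\}^*$, and so $N(Y,x)=\operatorname{cone}\operatorname{co}\{y,e\}$.*

**Proof.** (i) We claim that
$$d_k\text{ is principal and }|y-y_k(x)|<\delta_k\qquad\forall k\ge k_0.\tag{6}$$
Otherwise take $d'$ from (B) and extend $d_1,\dots,d_{k-1},d'$ to a code, with sum $x'$. By (5) and the choice of $\rho_k$,
$$\langle y,x'-x\rangle>\delta_k^{-1}\bar\sigma(|x'-x|)\ge\kappa\bar\sigma(|x'-x|),$$
which is a contradiction.

(ii) For $k\ge k_0$, (4) and (6) give
$$|\langle y_{k+1}(x),e_{i_{k+1}}\rangle|\le\theta_k+\delta_k+\delta_{k+1}=\theta_{k+1}.$$
Thus $i_{k+2}=i_{k+1}$, and $e_{i_k}=e$ for all $k>k_0$. Passing to the limit in (4) gives $|\langle y,e\rangle|\le0.9$.

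Let the code of $x'\ne x$ first differ from that of $x$ at $k$. If $k>k_0$, then (A), (5) and (6) give $\langle e,x'-x\rangle<\bar\omega(|x'-x|)$. If $k\le k_0$, then $\rho_{k_0}\le|x'-x|\le2$. So $e$ is an $\omega$-normal with constant $\max\{1,2/\bar\omega(\rho_{k_0})\}$.

(iii) Since $y,e\in N(Y,x)$, we have $\operatorname{cl}Z_s(Y,x)\subset T(Y,x)\subset\{y,e\}^*$.

Conversely, suppose that $\langle y,w_j\rangle<0$ and $\langle e,w_j\rangle<0$. By (6), $d_k+\eta_kw_j$ is a digit of $A_{k,i_k}$ for all large $k$. It has the same label as $d_k$, so substituting it for $d_k$ and keeping all the other digits gives a code. Hence $x+\eta_kw_j\in Y$. As $\eta_k\to0$, we get $w_j\in Z_s(Y,x)$. The positive multiples of these $w_j$ are dense in $\{y,e\}^*$, because $y$ and $e$ are linearly independent. □

## 4. Optimality conditions

We now give an inequality whose subgradients generate every ray of these normal cones except the ray of $y$.

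**Theorem 4.1.** *Let $n\ge3$, and let $\sigma,\omega$ be moduli with $\sigma=o(\omega)$ at $0$. There is a lower-$C^{1,\omega}$ function $g:\mathbb R^n\to\mathbb R$, with $M=\{g\le0\}$ nonempty and compact, such that for every $C^{1,\sigma}$ function $f$ and every noncritical local minimum $x$ of $f$ on $M$:*

*(i) (EZCQ), and hence (EACQ), holds at $x$.*

*(ii) $x$ is not a Kuhn-Tucker point of $f$.*

**Proof.** Take the set $Y$ of Section 3. For $j\ge1$, let $\Gamma_j$ be the set of pairs $(x,\xi)$ such that $x\in Y$, $\xi$ is an $\omega$-normal at $x$ with constant $j$, and
$$|\xi-y_k(x)|\ge1/j\qquad\forall k\ge j.$$
The functions $y_k$ are continuous, so $\Gamma_j$ is compact. Let $\Phi$ consist of the zero function and the functions
$$\varphi_{j,x,\xi}(z)=j^{-2}\big(\langle\xi,z-x\rangle-2j\,\bar\omega(|z-x|)\big),\qquad j\ge1,\ (x,\xi)\in\Gamma_j .$$
For each $j$ these functions form a compact set. They tend to $0$ in $C^1(\mathbb R^n)$ as $j\to\infty$, uniformly in $(x,\xi)$, and their gradients have modulus $6\omega$. Thus $\Phi$ is an $\omega$-family.

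Choose a $C^\infty$ function $b\ge0$ with zero set $Y$, and define
$$g=b+\max_{\varphi\in\Phi}\varphi.$$
This function is lower-$C^{1,\omega}$, and it is positive outside $Y$. For $z\in Y$ we have
$$\varphi_{j,x,\xi}(z)\le-j^{-1}\bar\omega(|z-x|),$$
so $\varphi_{j,x,\xi}(z)<0$ unless $z=x$. Hence $g=0$ on $Y$ and $M=Y$. Since $\nabla b=0$ on $Y$, (3) gives
$$\partial_Dg(x)=\operatorname{co}\big(\{0\}\cup\{j^{-2}\xi:\ j\ge1,\ (x,\xi)\in\Gamma_j\}\big)\qquad(x\in Y).$$

Suppose that $y$ is a $\sigma$-normal at $x$, and let $e$ be given by Theorem 3.2. If $(x,\xi)\in\Gamma_j$, then $\xi\in N(Y,x)=\operatorname{cone}\operatorname{co}\{y,e\}$, and $\xi\ne y$ because $y_k(x)\to y$. Conversely, every unit vector $\xi\ne y$ of this cone is an $\omega$-normal, since $y$ and $e$ are, and so $(x,\xi)\in\Gamma_j$ for large $j$. Therefore
$$D(x)=\{sy+te:\ s\ge0,\ t>0\}\cup\{0\}.\tag{7}$$
It follows that $D(x)^*=\{y,e\}^*=\operatorname{cl}Z_s(Y,x)$, while $y\notin D(x)$. At a noncritical local minimum of $f$ we apply this to $y=-\nabla f(x)/|\nabla f(x)|$. □

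At each of these minima, every hypothesis of Theorems 4.1(iii) and 4.5 of [7] holds except closedness. The statement is not vacuous, since every objective attains its minimum on the compact set $M$.

For finitely many differentiable constraints and $Q=\mathbb R^n$, the cone $D(x)$ is polyhedral, and (EACQ) gives multipliers for all differentiable objectives; see Gould and Tolle [6] for the exact condition. For convex constraints, the failures are confined to a null set of linear objectives [5, Lemma 3.1]. Drusvyatskiy and Lewis [5] also observe, using an example of Borwein, Moors and Wang, that a Lipschitz function can have some degenerate Clarke critical point under every nonzero linear perturbation. In Theorem 4.1 the failure concerns all noncritical local minima of all objectives in the class, and the constraint is a maximum of continuously differentiable functions.

**Remark 4.2.**

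(1) Take $\sigma(t)=t$, and let $\omega(t)=t(1-\log t)$ on $(0,1]$ and $\omega(t)=1$ for $t>1$. The theorem then covers all $C^{1,1}$ objectives, with a constraint which is lower-$C^{1,\beta}$ for every $\beta<1$.

(2) Take $\sigma(t)=\sum_{k\ge1}2^{-k}t^{1/k}$ and $\omega=\sqrt\sigma$. A single constraint then serves for the $C^{1,\alpha}$ objectives of all exponents $\alpha>0$.

The next result shows the same behavior for the closedness hypothesis of [7, Theorem 4.1(ii)], and for multiobjective programs.

**Corollary 4.3.** *Let $\sigma$ be a modulus.*

*(i) Let $n\ge4$, and consider the linear constraint $h(z,t)=t=0$ on $\mathbb R^{n-1}\times\mathbb R$. There is a closed set $Q$, with convex tangent cones, for which the feasible set is nonempty and compact and the following holds. Every local minimum of a $C^{1,\sigma}$ function $f$ at which $\nabla_zf\ne0$ satisfies (EZCQ) and is not a Kuhn-Tucker point.*

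*(ii) Let $p\ge2$ and $n\ge p+2$. On $\mathbb R^{n-p+1}\times\mathbb R^{p-1}$, with variables $(z,u)$, consider the constraint $g(z)\le0$ of Theorem 4.1. Let $f:\mathbb R^n\to\mathbb R^p$ have $C^{1,\sigma}$ components. Every local weak Pareto minimum at which $\nabla f$ has rank $p$ and $\nabla_uf$ has rank $p-1$ satisfies (EZCQ) and is not a Kuhn-Tucker point.*

**Proof.** (i) Take $g$ on $\mathbb R^{n-1}$ from Theorem 4.1, with $\omega=\sqrt\sigma$, and let $Q$ be its epigraph. At a boundary point $(x,g(x))$ the tangent cone is the epigraph of $Dg(x,\cdot)$, and the normal cone is $\operatorname{cone}(\partial_Dg(x)\times\{-1\})$. The feasible set is $Y\times\{0\}$, and $D(x,0)=\operatorname{cone}\partial_Dg(x)\times\mathbb R$. Apply Theorem 4.1 to $f(\cdot,0)$.

(ii) Let $(x,u_0)$ be such a point, so that no nearby feasible point strictly decreases all the objectives. Put $A=\nabla_zf(x,u_0)$ and $B=\nabla_uf(x,u_0)$.

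As $u$ is unconstrained, the system $Bv<0$ has no solution. Gordan's theorem gives $\lambda\ge0$ with $\sum\lambda_i=1$ and $B^T\lambda=0$. By the rank assumptions, $\lambda$ is unique and $\zeta=A^T\lambda\ne0$. Moreover, $\mathbf 1=(1,\dots,1)$ is not in the range of $B$.

The implicit function theorem therefore gives $C^1$ functions $u(z)$ and $t(z)$ near $x$, with $u(x)=u_0$ and $t(x)=0$, such that
$$f(z,u(z))=f(x,u_0)+t(z)\mathbf 1.$$
By minimality, $t(z)\ge0$ for $z\in Y$ near $x$. Taking the inner product with $\lambda$, and using Taylor's formula and (2), we get for these $z$
$$0\le t(z)\le\langle\zeta,z-x\rangle+C\bar\sigma(|z-x|).$$
Thus $-\zeta/|\zeta|$ is a $\sigma$-normal to $Y$ at $x$, and (7) applies. Together with Theorem 3.2(iii), this gives (EZCQ) on $Y\times\mathbb R^{p-1}$. The objective multipliers at a Kuhn-Tucker point would be proportional to $\lambda$, which would force $-\zeta\in\operatorname{cone}\partial_Dg(x)$. This contradicts (7). □

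We now examine the restrictions in Theorem 4.1.

**Proposition 4.4.** *If $n\le2$, or if $\omega=O(\sigma)$ at $0$, then no lower-$C^{1,\omega}$ function has the properties stated in Theorem 4.1, even with only (EACQ) in (i).*

*In particular, for $C^{1,\alpha}$ objectives and a lower-$C^{1,\beta}$ constraint, with $\alpha,\beta\in(0,1]$, such an example exists if and only if $n\ge3$ and $\beta<\alpha$.*

**Proof.** Suppose that $g$ has these properties. For a unit vector $y$, let $x_y$ maximize $\langle y,\cdot\rangle$ on $M$. Then $g(x_y)=0$ and, by (1),
$$y\in\operatorname{cl}D(x_y)\setminus D(x_y).\tag{8}$$

Let $\omega=O(\sigma)$ and fix $x=x_y$. By (8) there is a nonzero $\xi\in\partial_Dg(x)$. By (3) and Taylor's formula, for $z\in M$,
$$\langle\xi,z-x\rangle\le g(z)+C\bar\omega(|z-x|)\le C'\bar\sigma(|z-x|).$$
So $x$ is a noncritical minimum of the $C^{1,\sigma}$ function $C'\bar\sigma(|z-x|)-\langle\xi,z\rangle$. It is also a Kuhn-Tucker point, which is a contradiction.

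If $n=1$, (8) is impossible. If $n=2$, (8) shows that $N(M,x_y)$ has nonempty interior and that $y$ spans one of its two boundary rays. A rational vector in that interior defines a linear function with a strict local maximum on $M$ at $x_y$. A function has only countably many strict local maxima. Hence there are only countably many points $x_y$, and so only countably many unit vectors $y$, which is absurd.

The last assertion now follows from Theorem 4.1. □

Two questions remain. The first is whether the example can cover all $C^1$ objectives. The second is whether it can satisfy (EACQ) at all feasible points.

**Theorem 4.5.** *Suppose that the feasible set $M$ of (P) is nonempty and compact.*

*(i) There is a residual subset of $C^1(\mathbb R^n)$ each of whose members $f$ has a unique global minimum $x$ on $M$, with the following property. If (EACQ) holds at $x$, then $-\nabla f(x)\in\operatorname{ri}D(x)$, so $x$ is a Kuhn-Tucker point.*

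*(ii) Suppose also that each $\partial_Dg_j$ has closed graph, each $h_k$ is $C^1$, $Q$ is convex, and (EACQ) holds at every point of $M$. Then, for an open dense set of $f\in C^1(\mathbb R^n)$, every global minimum is a Kuhn-Tucker point.*

**Proof.** (i) Let $\mathcal U$ be the set of functions with a unique minimum $x(f)$ on $M$. It is a $G_\delta$ set, because the condition that the set of minima have diameter less than $1/k$ is open. It is dense, as one sees by adding $\varepsilon|\cdot-x|^2$, where $x$ is a minimum. The map $f\mapsto x(f)$ is continuous on $\mathcal U$.

For $v\in\mathbb Q^n$ and $k\ge1$, the set
$$E(v,k)=\{f\in\mathcal U:\ \operatorname{dist}(x(f)+tv,M)\ge t/k\ \ \forall t\in(0,1/k)\}$$
is closed in $\mathcal U$. Removing from $\mathcal U$ the relative boundaries of all these sets leaves a residual set. Let $f$ belong to it, and put $x=x(f)$. We claim that
$$w\in T(M,x),\quad\langle\nabla f(x),w\rangle=0\quad\Longrightarrow\quad-w\in T(M,x).\tag{9}$$

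Suppose that (9) fails for some $w$. Then $\liminf_{t\to0^+}\operatorname{dist}(x-tw,M)/t>0$. So there are $k$ and a rational $v$ with $|v+w|<1/(2k)$ and $f\in E(v,k)$. By the choice of $f$, it is an interior point of $E(v,k)$ relative to $\mathcal U$.

Take $x_l=x+t_lw+o(t_l)\in M$ with $t_l\to0^+$. Since $f(x_l)-f(x)=o(t_l)$, there are $\varepsilon_l\to0^+$ with $f(x_l)-f(x)<\varepsilon_l^2t_l$. Let $\chi$ be a smooth function supported in the unit ball with $\chi(0)=1$, and put
$$f_l=f-\varepsilon_l^2t_l\,\chi\Big(\frac{\cdot-x_l}{\varepsilon_lt_l}\Big).$$
Then $f_l\to f$ in $C^1(\mathbb R^n)$. Since $f_l(x_l)<f(x)$, any minimum $z_l$ of $f_l$ on $M$ satisfies $|z_l-x_l|\le\varepsilon_lt_l$.

The functions $f_l+|\cdot-z_l|^2/l$ have the unique minimum $z_l$ and converge to $f$. For large $l$ they belong to $E(v,k)$, and so
$$t_l/k\le|z_l+t_lv-x|=t_l|w+v|+o(t_l).$$
This contradiction proves (9).

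Now assume (EACQ) at $x$. By (1), $y=-\nabla f(x)\in\operatorname{cl}D(x)$. If $y\notin\operatorname{ri}D(x)$, the cone $\operatorname{cl}D(x)$ has a supporting hyperplane at $y$ which does not contain the cone. Its outer normal $w$ satisfies $w\in D(x)^*$, $\langle y,w\rangle=0$ and $-w\notin D(x)^*$. By (1), this contradicts (9).

(ii) Let $F_l$ be the set of those $f$ which have a global minimum $x$ such that
$$-\nabla f(x)\in\sum_j\mu_j\partial_Dg_j(x)+\sum_k\nu_k\nabla h_k(x)+N(Q,x),$$
with $0\le\mu_j\le l$, $\mu_jg_j(x)=0$ and $|\nu_k|\le l$. The set $F_l$ is closed, because $M$ is compact, the subdifferentials are bounded on $M$, and the maps $\partial_Dg_j$ and $N(Q,\cdot)$ have closed graphs.

By (i), the union of the $F_l$ is residual. By Baire's theorem, the union of their interiors is dense. Let $f\in\operatorname{int}F_l$, and let $x$ be any global minimum of $f$. For small $\varepsilon>0$, the function $f+\varepsilon|\cdot-x|^2$ belongs to $F_l$. Its only minimum is $x$, where its gradient is $\nabla f(x)$. Hence $x$ is a Kuhn-Tucker point of $f$. □

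Generic uniqueness of the minimum and perturbation by bump functions come from the variational principle of Deville, Godefroy and Zizler [3]. The additional step here is the symmetry (9), which replaces closedness.

**Remark 4.6.** The objectives without critical points on $M$ form a nonempty open subset of $C^1(\mathbb R^n)$.

(1) By part (i), $C^{1,\sigma}$ cannot be replaced by $C^1$ in Theorem 4.1, although $\sigma$ may tend to zero arbitrarily slowly.

(2) By part (ii) and the density of polynomials, no lower-$C^{1,\omega}$ constraint with the properties of Theorem 4.1 satisfies (EACQ) at every feasible point. We do not know whether this is possible for a locally Lipschitz constraint whose subdifferential does not have closed graph.

Our last result complements Theorem 4.5(ii). If only global minima and one prescribed $\sigma$-family of objectives are considered, the failure is compatible with the qualification holding everywhere.

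**Theorem 4.7.** *Let $n\ge3$, and let $\sigma,\omega$ be moduli with $\sigma=o(\omega)$ at $0$. Let $\mathcal F$ be a $\sigma$-family with $\nabla f(0)\ne0$ for all $f\in\mathcal F$. There is a lower-$C^{1,\omega}$ function $g$ such that:*

*(i) $M=\{g\le0\}$ is compact and star-shaped about the interior point $0$.*

*(ii) (EZCQ) holds at every point of $M$.*

*(iii) For every $f\in\mathcal F$, no global minimum of $f$ on $M$ is a Kuhn-Tucker point.*

**Proof.** By Theorem 3.2(i), $Y$ is not contained in a hyperplane. Translate it so that
$$B(0,3c)\subset K:=\operatorname{co}Y\subset\operatorname{cl}B(0,2)$$
for some $c>0$.

The statement is invariant under dilations of $\mathbb R^n$ and under increasing affine changes of each objective. Replace each $f$ by $[f(tz)-f(0)]/(t|\nabla f(0)|)$, with one small $t>0$. We may then assume that
$$f(0)=0,\qquad|\nabla f(0)|=1,\qquad|\nabla f-\nabla f(0)|\le c/8\ \text{ on }K.$$
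We also add to $\mathcal F$ all linear functions of norm one.

Put $m_f=\min_Yf$ and $\varphi_f=m_f-f$. We have $m_f\le-3c+c/4$, and $|f(z)-\langle\nabla f(z),z\rangle|\le c/2$ on $K$. Hence
$$\langle\nabla\varphi_f(z),z\rangle\ge\varphi_f(z)+2c\qquad(z\in K).$$

Let $X$ be the compact set of points of $Y$ at which some $\varphi_f$ vanishes. Each $x\in X$ has a unique $\sigma$-normal $y(x)$ to $Y$, with a constant independent of $x$. Whenever $\varphi_f(x)=0$, the gradient $\nabla\varphi_f(x)$ is a positive multiple of $y(x)$.

By Theorem 3.2(ii), the corresponding vectors $e(x)$ are locally constant on $X$ and are $\omega$-normals with a common constant $C$. Put
$$\psi_x(z)=\langle e(x),z-x\rangle-2C\bar\omega(|z-x|)\qquad(x\in X).$$
Then $\psi_x<0$ on $Y\setminus\{x\}$. Take a $C^\infty$ function $b\ge0$ with zero set $X$, and define
$$a_1=\max_{f\in\mathcal F}(\varphi_f+\varepsilon b),\qquad a_2=\max_{f\in\mathcal F,\ x\in X}(\varphi_f+\varepsilon\psi_x).$$
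Choose $\varepsilon>0$ so small that every function $\varphi$ in these two maxima satisfies
$$\langle\nabla\varphi(z),z\rangle\ge\varphi(z)+c\qquad(z\in K).\tag{10}$$

We use the familiar nonclosed cone generated by a disc passing through the origin. Let $H=\{\mu\in\mathbb R^2:\mu_1\ge0,\ \mu_1^2+\mu_2^2\le2\mu_2\}$, and put
$$g=\max_{\mu\in H,\ \vartheta\in[0,1]}\big[(\mu_1+\vartheta b)a_1+\mu_2a_2\big].$$
The coefficients are nonnegative. So $g$ is the maximum of the $\omega$-family formed by the functions
$$(\mu_1+\vartheta b)(\varphi_{f'}+\varepsilon b)+\mu_2(\varphi_{f''}+\varepsilon\psi_{x'}),\tag{11}$$
where $f',f''\in\mathcal F$ and $x'\in X$.

(i) We have $g\ge\max\{0,ba_1,2a_2\}$, and $a_1=a_2=0$ on $X$. Hence $M=\{a_1\le0,\ a_2\le0\}$, and $g=0$ on $M$. Since $\mathcal F$ contains the linear functions of norm one, $X\subset M\subset K$.

By (10), $\varphi(0)\le-c$, and $\varphi(tz)/t$ increases on $(0,1]$ for $z\in K$. This proves (i).

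(ii) Let $z\in M$ and $Dg(z,v)\le0$. We show that $Da_i(z,v)\le0$ whenever $a_i(z)=0$.

For $i=2$ this follows from $g\ge2a_2$. For $i=1$ and $z\notin X$ it follows from $g\ge ba_1$. For $z\in X$ we have
$$\mu_1Da_1(z,v)+\mu_2Da_2(z,v)\le0\qquad\forall\mu\in H.$$
Dividing by $\mu_1$ and letting $\mu\to0$ along the circular arc, where $\mu_2/\mu_1\to0$, gives the remaining case.

By (10), $Da_i(z,-z)\le-c$ for the same indices. Hence $Da_i(z,v-tz)<0$ for every $t>0$, and $v-tz\in Z_s(M,z)$. Thus $D(z)^*\subset\operatorname{cl}Z_s(M,z)$. The reverse inclusion always holds.

(iii) On $M$ we have $f\ge m_f+\varepsilon b$, and the value $m_f$ is attained on $X\subset M$. So every global minimum $x$ of $f$ lies in $X$, and $-\nabla f(x)$ is a positive multiple of $y(x)$.

Consider a function (11) which vanishes at $x$, and recall that $b(x)=0$ and $\nabla b(x)=0$.

- If $\mu_2=0$, then $\mu_1=0$ and its gradient at $x$ is zero.
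- If $\mu_2>0$, then $x'=x$, $\varphi_{f''}(x)=0$ and $\mu_1\varphi_{f'}(x)=0$. Its gradient at $x$ is $sy(x)+\varepsilon\mu_2e(x)$ for some $s\ge0$.

The vectors $y(x)$ and $e(x)$ are linearly independent. By (3), $\partial_Dg(x)$ contains no nonzero multiple of $y(x)$. Hence $-\nabla f(x)\notin D(x)$. □
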